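\documentclass[preprint]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,bm}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{On the existence of fair zero-determinant alliances in symmetric stochastic games: a tiling criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zero-determinant (ZD) strategies allow a player, or an alliance of players, to impose a linear relation on long-run payoffs.
Nakamura and Ueda found that a fair memory-one ZD strategy can fail to exist even when two players exchange their roles in every round.
Here, we determine when symmetry of roles suffices for enforcing equality of payoffs.
We treat finite undiscounted stochastic games with perfect monitoring, any number of players and any symmetry group, and we let the allies share private randomness.
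For each transition law and each linear relation whose coefficients sum to zero, we give an exact formula for the error that the alliance can guarantee in the worst case over symmetric games and initial states.
A ZD strategy with one internal bit meets this bound, without any ergodicity assumption.
It follows that the alliance can equalize its mean payoff with that of the outsiders in all these games if and only if symmetric copies of the set of outsiders tile the set of players, compatibly with each set of states in which the outsiders can confine the environment.
In the periodic $N$-player prisoner's dilemma game, with any prescribed average game, fair strategies exist for all periodic modulations exactly when the outsiders tile $\mathbb{Z}_N$ by translations.
Thus they always exist for two players, whereas for prime $N$ only an alliance of $N-1$ players has this guarantee.
Without shared private randomness, no alliance has such a guarantee over all symmetric games against two or more outsiders.
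\end{abstract}

\begin{keyword}
Stochastic games; Zero-determinant strategies; Payoff control; Alliances; Tilings
\end{keyword}

\end{frontmatter}


\section{Introduction}
\label{sec:introduction}
A zero-determinant (ZD) strategy imposes a linear relation on the long-run payoffs of a repeated game, however the other players behave \cite{PreDys2012}.
It is called fair when the relation equates its user's payoff with the mean payoff of the others.
Such a strategy cannot be beaten, and it makes the interest of the others coincide with that of the whole group.
Tit-for-Tat in the prisoner's dilemma game is the basic example.
Hilbe and coworkers constructed fair strategies in symmetric multiplayer social dilemmas, and showed that players gain further control by forming alliances \cite{HWTN2014}.
For repeated games, existence conditions are known both for ZD strategies \cite{Ued2022} and for strategies with arbitrary memory \cite{DimMcA2025}.

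McAvoy and coworkers extended ZD strategies to stochastic games, in which payoffs depend on a changing environment \cite{MMHet2025}.
One of their examples is a game in which two players exchange two roles in every round.
Nakamura and Ueda named it the periodic prisoner's dilemma game, and determined the payoffs for which it has a fair memory-one ZD strategy \cite{NakUed2026}.
For some payoffs there is none, although the players are treated exactly alike.
Ueda subsequently characterized payoff control by pure strategies under deterministic transitions, and found that fairness in this game then requires pure saddle points \cite{Ued2026}.

These results concern one game and restricted classes of strategies, but they raise a general question.
\emph{When do equal roles give the power to enforce equal payoffs?}
With three or more players, there is an obstruction which no amount of memory removes, because a single player cannot secure an equal share in every symmetric game \cite{vNM1944,GWLJ2024}.
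The question must therefore be asked for alliances, and its answer may depend on the alliance, on the symmetry, and on the influence of the players on the environment.

In this paper, we answer it for finite undiscounted stochastic games with perfect monitoring.
We fix a symmetry group, a transition law, and an alliance whose members share private randomness.
For every linear payoff relation with coefficients summing to zero, we compute the error that can be guaranteed in the worst case over games and initial states (Theorem \ref{thm:formula}).
The bound is met by a ZD strategy with one internal bit, up to a cumulative term which stays bounded in time.
For fairness, the error vanishes exactly when copies of the set of outsiders tile the set of players, in a way compatible with the transition law (Theorem \ref{thm:tiling}).
We then show that the tiling criterion is exact within the $N$-player version of the periodic prisoner's dilemma game, with two actions and a prescribed average game (Theorem \ref{thm:periodic}).
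The size of the alliance does not decide the matter.
Among six players with rotating roles, four allies can always enforce fairness if the two outsiders are adjacent or opposite in the rotation, but not if they are two seats apart.
Finally, we settle the case of allies who randomize independently (Theorem \ref{thm:independent}).

We use several earlier ideas.
The superadditivity of coalition values, and games in which players name their partners, are due to von Neumann and Morgenstern, who also analyzed symmetric five-person games in which two players can beat three \cite{vNM1944}.
Lemma \ref{lem:packing} and the game in Theorem \ref{thm:formula}(ii) adapt these two ideas.
Our traps are the dominions used in the ergodic theory of zero-sum games \cite{AGH2020}.
Switching between two modes is taken from Refs. \cite{DimMcA2025,Ued2026}.
The main new steps are the construction of bounded potentials for an arbitrary transition law (Lemma \ref{lem:potential}), and the proofs that tilings are necessary with only binary choices.

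Section \ref{sec:model} defines the games.
Section \ref{sec:preliminaries} introduces two-mode ZD strategies, traps and packings.
Section \ref{sec:results} contains the four theorems and their proofs, and Section \ref{sec:conclusion} discusses their scope.

\section{Model}
\label{sec:model}
Let $\mathcal{N}$ be a set of $N\geq 2$ players, $\Sigma$ a finite set of states, and $A$ a finite set of \emph{moves}.
A finite group $G$ acts on $\mathcal{N}$, $\Sigma$ and $A$.
As in Nash's notion of symmetry \cite{Nas1951}, the action on $A$ may be nontrivial, which allows moves such as voting for a player.
For a vector $f\in\mathbb{R}^{\mathcal{N}}$ and a profile $\bm{a}$, we put $(gf)_{gj}:=f_j$ and $(g\bm{a})_{gj}:=ga_j$.
An \emph{environment} $E$ consists of these data and a transition function $T_\mathrm{E}:A^{\mathcal{N}}\times\Sigma\to\Delta(\Sigma)$ such that
\begin{align}
 T_\mathrm{E}(g\sigma'|g\bm{a},g\sigma) &= T_\mathrm{E}(\sigma'|\bm{a},\sigma) \quad (\forall g\in G).
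 \label{eq:sym_T}
\end{align}
Here $\Delta(X)$ is the set of probability distributions, or \emph{lotteries}, on $X$.

Players may also make choices which do not affect the environment.
A \emph{game over $E$} is a stochastic game \cite{Sha1953} in which an action consists of a move and a \emph{label}.
The labels form a finite set $L$ on which $G$ acts, and the transition function ignores them.
The payoff vector $s=(s_j)_{j\in\mathcal{N}}$ is any function satisfying
\begin{align}
 s(\bm{a},\sigma)\in[0,1]^{\mathcal{N}}, \qquad s(g\bm{a},g\sigma) = g\,s(\bm{a},\sigma) \quad (\forall g\in G)
 \label{eq:sym_s}
\end{align}
for all action profiles $\bm{a}\in(A\times L)^{\mathcal{N}}$ and states $\sigma$.
The current state and all past states and actions are observed.
A single stage game need not be symmetric, because $G$ also permutes the states.
In the periodic prisoner's dilemma game, for example, $G=\mathbb{Z}_2$ exchanges both the players and the states.

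The players are divided into an \emph{alliance} $K$ of size $k\geq 1$ and a set $O$ of \emph{outsiders} of size $d\geq 1$.
We write $\bm{a}=(b,c)$, where $b$ is the joint action of the outsiders and $c$ is that of the allies.
Until Section \ref{subsec:independent}, each side may draw its joint action from any lottery, and the other side does not see the result before acting.
Strategies may depend on the whole history.

We fix $\alpha\in\mathbb{R}^{\mathcal{N}}$ with $\sum_j\alpha_j=0$, and set
\begin{align}
 B(\bm{a},\sigma) := \alpha\cdot s(\bm{a},\sigma), \qquad \beta := \tfrac{1}{2}\|\alpha\|_1,
\end{align}
so that $|B|\leq\beta$.
Let $B^{(t)}$ be the value of $B$ in round $t$.
A strategy of the alliance \emph{enforces the relation $\alpha$} if $T^{-1}\sum_{t=1}^T\mathbb{E}[B^{(t)}]\to 0$ for every initial state and every strategy of the outsiders.
The condition $\sum_j\alpha_j=0$ is needed for this to be possible when all payoffs equal one.
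A strategy is \emph{fair} if it enforces the relation
\begin{align}
 \alpha^\mathrm{F} &:= \frac{1}{d}\bm{1}_O-\frac{1}{k}\bm{1}_K,
\end{align}
where $\bm{1}_X$ is the indicator vector of $X$.
For $k=1$, this is the usual notion of fairness.

\section{Preliminaries}
\label{sec:preliminaries}
A \emph{two-mode strategy} of the alliance keeps a mode $m\in\{+1,-1\}$.
In mode $m$ and state $\sigma$, it draws $c$ from a lottery $x^m(\sigma)$.
After observing $b$, it draws the next mode $m'$ with probability $q(m'|m,b,\sigma)$, independently of $c$ and of the next state.
We write $B(m,b,\sigma)$ and $T_\mathrm{E}(\sigma'|m,b,\sigma)$ for averages over $c\sim x^m(\sigma)$.
\begin{definition}
\label{def:ZD}
A two-mode strategy is a \emph{ZD strategy with tolerance $\kappa$} if there is a function $\psi$ such that, for all $m$, $b$ and $\sigma$,
\begin{align}
 \sum_{m',\sigma'}\psi(m',\sigma')\,q(m'|m,b,\sigma)\,T_\mathrm{E}(\sigma'|m,b,\sigma)-\psi(m,\sigma) &= B(m,b,\sigma)-m\kappa.
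 \label{eq:ZD}
\end{align}
\end{definition}
For $\kappa=0$, Eq. (\ref{eq:ZD}) is the Press-Dyson identity of Refs. \cite{MMHet2025,NakUed2026} for a player whose two actions are the two modes.
The difference is that a mode prescribes a lottery and is remembered internally.

For $h:\Sigma\to\mathbb{R}$ and $m=\pm1$, we define the Shapley operators
\begin{align}
 \Psi^m h(\sigma) &:= \min_{x}\max_{b}\ \mathbb{E}_{c\sim x}\Big[mB(b,c,\sigma)+\sum_{\sigma'}T_\mathrm{E}(\sigma'|b,c,\sigma)h(\sigma')\Big],
 \label{eq:Shapley}
\end{align}
where $x$ ranges over the lotteries of the alliance.
They are $1$-Lipschitz in the maximum norm.
We abbreviate $\Psi^{+1}$ to $\Psi$.
The next lemma is a form of the two-mode construction of Refs. \cite{DimMcA2025,Ued2026}.
\begin{lemma}
\label{lem:modes}
Let $0\leq\kappa\leq\beta$.
Suppose that there are functions $h^{m}:\Sigma\to[0,H]$ with $\Psi^m h^m\leq h^m+\kappa$ for $m=\pm1$.
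Then there is a two-mode ZD strategy with tolerance $\kappa$ such that, for every initial state and every strategy of the outsiders,
\begin{align}
 \Big|\sum_{t=1}^T\mathbb{E}[B^{(t)}]\Big| &\leq \kappa T+2(H+\beta) \quad (\forall T),
 \label{eq:bound}
\end{align}
and $\limsup_{T\to\infty}|T^{-1}\sum_{t=1}^TB^{(t)}|\leq\kappa$ almost surely.
\end{lemma}
\begin{proof}
Let $x^m(\sigma)$ attain the minimum in $\Psi^mh^m(\sigma)$.
Put $\Lambda:=H+\beta$ and $\psi(m,\sigma):=m(\Lambda-h^m(\sigma))$.
Fix $(m,b,\sigma)$, let $\mathbb{E}$ refer to $\sigma'\sim T_\mathrm{E}(\cdot|m,b,\sigma)$, and put $z:=\psi(m,\sigma)+B(m,b,\sigma)-m\kappa$.
The choice of $x^m$ gives
\begin{align*}
 mz &\leq \Lambda-\mathbb{E}[h^m(\sigma')] = m\,\mathbb{E}[\psi(m,\sigma')].
\end{align*}
On the other hand,
\begin{align*}
 mz &\geq \Lambda-H-\beta-\kappa \geq H-\Lambda \geq m\,\mathbb{E}[\psi(-m,\sigma')].
\end{align*}
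Hence $z$ is a convex combination of $\mathbb{E}[\psi(+1,\sigma')]$ and $\mathbb{E}[\psi(-1,\sigma')]$.
Taking its weights as $q(\cdot|m,b,\sigma)$ gives Eq. (\ref{eq:ZD}).

By Eq. (\ref{eq:ZD}), the variable
\begin{align*}
 B^{(t)}-m^{(t)}\kappa-\psi(m^{(t+1)},\sigma^{(t+1)})+\psi(m^{(t)},\sigma^{(t)})
\end{align*}
has mean zero given the past, $m^{(t)}$, $\sigma^{(t)}$ and $b^{(t)}$.
Summing over $t$ and using $|\psi|\leq\Lambda$ gives Eq. (\ref{eq:bound}).
The last claim follows from the strong law for bounded martingale differences.
\end{proof}

The results will be expressed through the following finite objects.
\begin{definition}
\label{def:packing}
A nonempty set $U\subseteq\Sigma$ is a \emph{trap} if, in every state of $U$, the outsiders have a joint move which keeps the next state in $U$ with probability one, whatever the allies do.
A nonempty set $P\subseteq G$ is a \emph{packing} if $gO\cap g'O=\emptyset$ for all distinct $g,g'\in P$.
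It is a packing \emph{over $U$} if, in addition, $\bigcap_{g\in P}gU\neq\emptyset$.
A packing is a \emph{tiling} if $\bigcup_{g\in P}gO=\mathcal{N}$.
\end{definition}
The set $\Sigma$ is always a trap, and every packing is a packing over $\Sigma$.
There is no other trap in repeated games, in periodic games, or when every state is eventually reached with positive probability however the players act.
We define
\begin{align}
 e(P) := \min_{w\in\Delta(P)}\frac{1}{2}\Big\|\sum_{g\in P}w_g\,g\alpha\Big\|_1, \qquad
 \kappa(\alpha) := \max_{U\text{ trap}}\ \min_{P\text{ packing over }U} e(P).
 \label{eq:kappa}
\end{align}
A one-element set is a packing over every trap, so that $0\leq\kappa(\alpha)\leq\beta$.
We will repeatedly use the identity
\begin{align}
 \max_{f\in[0,1]^{\mathcal{N}}}v\cdot f &= \tfrac{1}{2}\|v\|_1 \quad \text{whenever } \textstyle\sum_jv_j=0.
 \label{eq:dual}
\end{align}

\section{Results}
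\label{sec:results}

\subsection{The accuracy with which a linear relation can be enforced}
We first show that $\kappa(\alpha)$ is exactly the accuracy which symmetry guarantees.
\begin{theorem}
\label{thm:formula}
Fix an environment $E$, a set $O$ of outsiders, and $\alpha$ with $\sum_j\alpha_j=0$.
\begin{enumerate}
 \item[(i)] There is a constant $\Gamma$ such that, in every game over $E$, the alliance has a two-mode ZD strategy with tolerance $\kappa(\alpha)$ satisfying
 \begin{align}
  \Big|\sum_{t=1}^T\mathbb{E}[B^{(t)}]\Big| &\leq \kappa(\alpha)T+\Gamma \quad (\forall T)
  \label{eq:main}
 \end{align}
 for every initial state and every strategy of the outsiders.
 Moreover, $\limsup_{T\to\infty}|T^{-1}\sum_{t=1}^TB^{(t)}|\leq\kappa(\alpha)$ almost surely.
 \item[(ii)] There are a game over $E$, an initial state, and a pure stationary strategy of the outsiders such that $B^{(t)}\geq\kappa(\alpha)$ in every round, whatever the alliance does.
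\end{enumerate}
In particular, the relation $\alpha$ can be enforced in every game over $E$ if and only if each trap has a packing $P$ over it with $0\in\operatorname{conv}\{g\alpha:g\in P\}$.
\end{theorem}
The plan for part (i) is as follows.
Disjoint copies of the outsiders can use their optimal strategies at the same time, which bounds a weighted sum of their values.
If the outsiders could accumulate a large advantage, the states where this advantage is nearly maximal would contain a trap.
A packing over that trap would then give a large advantage to all its copies at once, contradicting the bound.
The next two lemmas hold in any game over $E$.
\begin{lemma}
\label{lem:packing}
Let $P$ be a packing, and let $w$ attain $e(P)$.
For $h:\Sigma\to\mathbb{R}$, put $\bar{h}(\sigma):=\sum_{g\in P}w_gh(g^{-1}\sigma)$.
Then, for every state $\sigma$,
\begin{align}
 \sum_{g\in P}w_g\,\Psi h(g^{-1}\sigma) &\leq e(P)+\max_{\sigma'}\bar{h}(\sigma').
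 \label{eq:packing}
\end{align}
\end{lemma}
\begin{proof}
For $g\in P$, define
\begin{align}
 F_g(\bm{a}) &:= (g\alpha)\cdot s(\bm{a},\sigma)+\sum_{\sigma'}T_\mathrm{E}(\sigma'|\bm{a},\sigma)h(g^{-1}\sigma') \nonumber \\
 &\phantom{:}= B(g^{-1}\bm{a},g^{-1}\sigma)+\sum_{\sigma'}T_\mathrm{E}(\sigma'|g^{-1}\bm{a},g^{-1}\sigma)h(\sigma'),
 \label{eq:Fg}
\end{align}
where the equality follows from Eqs. (\ref{eq:sym_T}) and (\ref{eq:sym_s}).
The outsiders' part of $g^{-1}\bm{a}$ is chosen by the players in $gO$.
Thus $\Psi h(g^{-1}\sigma)$ is the value of the zero-sum game in which $gO$ maximizes $F_g$ and the remaining players minimize it.
By the minimax theorem, $gO$ has a lottery which guarantees this value.

Let the disjoint sets $gO$ use these lotteries independently, and fix the actions of the uncovered players.
Then $\mathbb{E}[F_g]\geq\Psi h(g^{-1}\sigma)$ for all $g\in P$.
By Eq. (\ref{eq:dual}), $\sum_gw_gF_g(\bm{a})\leq e(P)+\max\bar{h}$ for every $\bm{a}$.
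Taking expectations proves the claim.
\end{proof}

\begin{lemma}
\label{lem:potential}
There is a constant $H$, depending only on $E$, $O$ and $\alpha$, such that every game over $E$ has a function $h:\Sigma\to[0,H]$ with $\Psi h\leq h+\kappa(\alpha)$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(\alpha)$.
For each trap $U$, fix a packing $P_U$ over $U$ with $e(P_U)\leq\kappa$, together with weights attaining $e(P_U)$.
Removing the elements of weight zero, we may assume that all weights are positive.
Let $w_*$ be the smallest weight occurring for any trap.
Let $p$ be $|A|^{-k}$ times the smallest positive value of $T_\mathrm{E}$.
Define
\begin{align*}
 R_0:=0, \qquad R_{i+1}:=(R_i+\beta)/p, \qquad R:=R_{|\Sigma|-1}, \qquad H:=R/w_*.
\end{align*}

For $0<\lambda<1$, the contraction principle gives a function $h\geq0$ with
\begin{align}
 h &= \lambda\max\{0,\Psi h-\kappa\}.
 \label{eq:fixed}
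\end{align}
It satisfies
\begin{align}
 h(\sigma)>0 \quad\Longrightarrow\quad h(\sigma)<\Psi h(\sigma)-\kappa.
 \label{eq:strict}
\end{align}
We claim that $M:=\max h\leq H$.
Suppose instead that $M>H$, so that also $M>R$.

First, we construct a trap on which $h\geq M-R$.
Let $h(\sigma)>0$, and insert the uniform lottery of the alliance in Eq. (\ref{eq:Shapley}).
By Eq. (\ref{eq:strict}), there is a joint action $b(\sigma)$ of the outsiders for which the next state $\sigma'$ satisfies
\begin{align*}
 \mathbb{E}[M-h(\sigma')] &\leq M-h(\sigma)+\beta.
\end{align*}
Call $\sigma'$ a successor of $\sigma$ if $T_\mathrm{E}(\sigma'|b(\sigma),c,\sigma)>0$ for some $c$.
Each successor has probability at least $p$ under the uniform lottery.
Since $M-h\geq0$, each successor satisfies
\begin{align}
 M-h(\sigma') &\leq (M-h(\sigma)+\beta)/p.
 \label{eq:successor}
\end{align}
Let $U_0$ consist of one maximizer of $h$, and obtain $U_{i+1}$ from $U_i$ by adding all successors of its states.
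By induction, Eq. (\ref{eq:successor}) gives $h\geq M-R_i>0$ on $U_i$ for $i\leq|\Sigma|-1$, so that these sets are well defined.
Either the sequence has stopped growing by $i=|\Sigma|-1$, or it has reached $\Sigma$.
In both cases $U:=U_{|\Sigma|-1}$ is a trap, and $h\geq M-R$ on $U$.

Next, we form $\bar{h}$ from $P=P_U$ and its weights.
At a state in $\bigcap_{g\in P}gU$, we have $\bar{h}\geq M-R$.
A maximizer $\sigma_*$ of $\bar{h}$ therefore satisfies $\sum_gw_g\,(M-h(g^{-1}\sigma_*))\leq R$.
All terms are nonnegative, and hence $h(g^{-1}\sigma_*)\geq M-R/w_*>0$ for every $g\in P$.
Now Eq. (\ref{eq:strict}) and Lemma \ref{lem:packing} give
\begin{align*}
 \bar{h}(\sigma_*) &< \sum_{g\in P}w_g\,\Psi h(g^{-1}\sigma_*)-\kappa \leq e(P)-\kappa+\bar{h}(\sigma_*) \leq \bar{h}(\sigma_*).
\end{align*}
This contradiction proves the claim.

Finally, let $\lambda\to1$ along a sequence for which the solutions of Eq. (\ref{eq:fixed}) converge.
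The limit takes values in $[0,H]$ and satisfies $h=\max\{0,\Psi h-\kappa\}\geq\Psi h-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
(i) The payoffs $1-s_j$ also satisfy Eq. (\ref{eq:sym_s}), and they turn $B$ into $-B$.
Lemma \ref{lem:potential} thus provides both functions required in Lemma \ref{lem:modes}.
We take $\Gamma=2(H+\beta)$.

(ii) Let $U$ attain the maximum in Eq. (\ref{eq:kappa}).
Take $L=G$, with $G$ acting by left multiplication.
For a state $\sigma$ and a profile $\bm{\ell}$ of labels, put
\begin{align*}
 P(\bm{\ell},\sigma) &:= \{g\in G:\ \sigma\in gU,\ \ell_j=g\text{ for all }j\in gO\}.
\end{align*}
Each player announces only one label, so this set is empty or is a packing over $U$.
Furthermore, $P(\gamma\bm{\ell},\gamma\sigma)=\gamma P(\bm{\ell},\sigma)$ for $\gamma\in G$.

For any packing $P$, Eq. (\ref{eq:dual}) and the minimax theorem give
\begin{align*}
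 \max_{f\in[0,1]^{\mathcal{N}}}\ \min_{g\in P}\ (g\alpha)\cdot f &= e(P).
\end{align*}
The maximizers form a compact convex set.
Let $f_P$ be the one of least Euclidean norm, and put $f_\emptyset:=0$.
Uniqueness implies $f_{\gamma P}=\gamma f_P$.
Therefore $s:=f_{P(\bm{\ell},\sigma)}$ defines a game over $E$.

Let the game start in $U$.
The outsiders keep the state in $U$, and all of them announce the identity element of $G$.
In every round the identity then belongs to $P=P(\bm{\ell},\sigma)$, so that $B=\alpha\cdot f_P\geq e(P)\geq\kappa(\alpha)$.
\end{proof}

As an illustration, let $G$ be the full symmetric group, let $\Sigma$ be the only trap, and let $B=s_i-s_j$ for an outsider $i$ and an ally $j$.
If $d\leq k$, some $g$ exchanges $i$ and $j$ and maps $O$ into $K$.
Then $\alpha+g\alpha=0$, and the two payoffs can be equalized in every game.
If $d>k$, every packing has one element, and $\kappa(\alpha)=1$.

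\subsection{A necessary and sufficient condition for the existence of fair strategies}
We now take $\alpha=\alpha^\mathrm{F}$.
Let $n_*$ be the largest integer such that every trap has a packing of size $n_*$ over it.
\begin{theorem}
\label{thm:tiling}
For every environment $E$ and every set $O$ of outsiders,
\begin{align}
 \kappa(\alpha^\mathrm{F}) &= \frac{N-n_*d}{N-d}.
 \label{eq:gap}
\end{align}
Furthermore, the following conditions are equivalent.
\begin{enumerate}
 \item[(a)] There is a tiling over every trap.
 \item[(b)] Every game over $E$ has a fair two-mode ZD strategy with tolerance zero.
 \item[(c)] Every game over $E$ has a fair strategy.
 \item[(d)] In every game over $E$ with two labels, both fixed by $G$, and from every initial state, the alliance can guarantee $\liminf_{T\to\infty}T^{-1}\sum_{t=1}^T\mathbb{E}[B^{(t)}]\leq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a packing $P$ and $w\in\Delta(P)$, we have
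\begin{align*}
 \sum_{g\in P}w_g\,g\alpha^\mathrm{F} &= \frac{N}{dk}\sum_{g\in P}w_g\bm{1}_{gO}-\frac{1}{k}\bm{1}_{\mathcal{N}}.
\end{align*}
The entries sum to zero, so half of the $\ell^1$ norm is the total size of the negative entries.
The $N-|P|d$ uncovered players have entry $-1/k$.
For equal weights, all other entries are nonnegative.
Hence $e(P)=(N-|P|d)/k$, which proves Eq. (\ref{eq:gap}).
Theorem \ref{thm:formula} now gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c)$\Rightarrow$(d) is immediate.

Suppose that there is no tiling over a trap $U$.
Call $S\subseteq\mathcal{N}$ \emph{tileable at $\sigma$} if it is a disjoint union of sets $gO$ with $\sigma\in gU$.
The empty set is tileable at every state, and $\mathcal{N}$ is tileable at none.
Define
\begin{align*}
 f(S,\sigma) &:= \begin{cases} N^{|S|} & (S\text{ is tileable at }\sigma) \\ -N^{-|S|} & (\text{otherwise}). \end{cases}
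\end{align*}
Take the labels $0$ and $1$, and let $S$ be the set of players choosing $1$.
Players in $S$ receive $f(S,\sigma)$, and the others receive $0$.
Since $f(\gamma S,\gamma\sigma)=f(S,\sigma)$, this becomes a game over $E$ after an increasing affine rescaling, which only multiplies $B$ by a positive constant.

Starting in $U$, the outsiders keep the state in $U$, and choose a common label by a fresh fair coin in each round.
Suppose that the allies choosing $1$ form the set $S$, of size $r$.
Averaging over the coin, we find
\begin{align}
 2k\,\mathbb{E}[B] &= (k-r)f(S\cup O,\sigma)-rf(S,\sigma).
 \label{eq:coin}
\end{align}
If $S$ is tileable at $\sigma$, then so is $S\cup O$, because $\sigma\in U$.
This forces $r<k$, and Eq. (\ref{eq:coin}) is at least $N^{r+1}-rN^r\geq1$.
If $S$ is not tileable, then $r\geq1$, and Eq. (\ref{eq:coin}) is at least
\begin{align*}
 N^{-r}-(N-1)N^{-r-1} &= N^{-r-1}\geq N^{-N}.
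\end{align*}
Thus $\mathbb{E}[B^{(t)}]$ is bounded below by a positive constant against every strategy of the alliance, and (d) fails.
\end{proof}

The mechanism behind Theorem \ref{thm:tiling} is imitation.
If the outsiders had a way to beat the rest, the alliance could divide itself into copies of the outsiders and use the same method.
All the copies, together with the original, cannot be above the average.
The theorem says that symmetry offers no other defense which works in all games.

We give three examples.
\begin{enumerate}
 \item \emph{Full symmetry.}
 Let $G$ be the full symmetric group, and let $\Sigma$ be the only trap.
 Then $\kappa(\alpha^\mathrm{F})=(N\bmod d)/(N-d)$, and fairness is guaranteed exactly when $d$ divides $N$.
 The failure is already visible in a market entry game, where each entrant receives $N/d$ minus the number of entrants and the others receive zero.
 If one outsider and $r$ allies enter, then $B=(k/d-r)^2/k$, which is positive for every $r$ unless $d$ divides $N$.

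 \item \emph{Cyclic symmetry.}
 Let $G=\mathcal{N}=\mathbb{Z}_N$ act by translations, and put $n=\lceil\sqrt{N}\rceil$.
 For $O=\{0,1,\dots,n-1\}\cup\{n,2n,\dots,(n-1)n\}$, every residue is a difference of two elements of $O$.
 Any two translates of $O$ then meet, and $\kappa(\alpha^\mathrm{F})=1$.
 Thus, for large $N$, there is a symmetric game in which fewer than $2\lceil\sqrt{N}\rceil$ outsiders always receive $1$ while all the allies receive $0$.

 \item \emph{An obstruction from the environment.}
 Let $G$ be the full symmetric group, and let the state be the player who holds a token.
 Each player accepts or refuses, and the next holder is drawn uniformly from the present holder and the players who accept.
 A single outsider $i$ has the traps $\Sigma$ and $\Sigma\setminus\{i\}$.
 Although $O$ tiles $\mathcal{N}$, it does not do so over the second trap, and $\kappa(\alpha^\mathrm{F})=1/(N-1)$.
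\end{enumerate}

The value (\ref{eq:gap}) does not rely on a nontrivial action of $G$ on the labels.
Take a trap $U$ over which the largest packing has size $n_*$, and $n$ labels fixed by $G$.
Pay $1$ to a player if the set of all players using her label is some $gO$ with $\sigma\in gU$, and pay $0$ otherwise.
Let the outsiders stay in $U$ and draw a common label uniformly.
With probability at least $1-k/n$, all outsiders and at most $(n_*-1)d$ allies are paid.
Hence $\mathbb{E}[B]\geq\kappa(\alpha^\mathrm{F})-2k/n$.

\subsection{The periodic $N$-player prisoner's dilemma game}
The games which witness the failure of fairness in Theorem \ref{thm:tiling} need not resemble social dilemmas.
We now show that the same criterion governs the model of Ref. \cite{NakUed2026}, where the average game is prescribed.

Let $\mathcal{N}=\Sigma=\mathbb{Z}_N$, and let the actions be $C$ and $D$.
The state advances from $\sigma$ to $\sigma+1$, and player $j$ has the role $j+\sigma$ in state $\sigma$.
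Define the shift $\tau$ of profiles by $(\tau\bm{a})_{j+1}=a_j$.
Given real payoffs $u_r(\omega)$ for the roles $r\in\mathbb{Z}_N$ and the role profiles $\omega\in\{C,D\}^{\mathbb{Z}_N}$, we set
\begin{align}
 s_j(\bm{a},\sigma) := u_{j+\sigma}(\tau^\sigma\bm{a}), \qquad \bar{u}_j(\bm{a}) := \frac{1}{N}\sum_{\sigma}s_j(\bm{a},\sigma).
\end{align}
The \emph{average game} $\bar{u}$ is the orthogonal projection of $u$ onto
\begin{align*}
 V &:= \{v:\ v_{r+1}(\tau\omega)=v_r(\omega)\text{ for all }r,\omega\}.
\end{align*}
Thus $u=\bar{u}+\delta$, with a \emph{modulation} $\delta\in V^\perp$.
When $\bar{u}$ is an $N$-player prisoner's dilemma, such as the public goods game, we call this the periodic $N$-player prisoner's dilemma game.
For $N=2$, it is the game of Ref. \cite{NakUed2026}, and $\delta$ consists of its four parameters $(\delta_R,\delta_S,\delta_T,\delta_P)$.
We say that $O$ \emph{tiles $\mathbb{Z}_N$} if some translates of $O$ partition $\mathbb{Z}_N$.
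\begin{theorem}
\label{thm:periodic}
Fix any average game $\bar{u}\in V$.
If $O$ tiles $\mathbb{Z}_N$, the alliance has a fair two-mode ZD strategy for every modulation $\delta$.
Otherwise, there are a modulation $\delta$ and a stationary strategy of the outsiders such that, for $\alpha=\alpha^\mathrm{F}$, the expected sum of $B$ over any $N$ consecutive rounds is at least $1$ against every strategy of the alliance.
\end{theorem}
The difficulty is that the counterexample must have a given average.
We express this constraint by duality, and then remove it by fixing the outsiders' actions in two roles.
A Fourier argument recovers the information lost in these roles.
\begin{proof}
Let $g\in\mathbb{Z}_N$ act by $j\mapsto j+g$ and $\sigma\mapsto\sigma-g$.
After rescaling the payoffs, we have a game over an environment whose only trap is $\Sigma$.
The first statement follows from Theorem \ref{thm:tiling}.

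Suppose that $O$ does not tile, so that $d\geq2$ and $N\geq3$.
Let the outsiders use a lottery $y_\sigma$ on the actions of the roles $O+\sigma$ in state $\sigma$.
If the allies use lotteries $x_\sigma$ on the remaining roles, the role profile has the law $\pi_\sigma=y_\sigma\otimes x_\sigma$.
The expected sum of $B$ over a period is the inner product $\langle u,\Phi\rangle$, where
\begin{align*}
 \Phi_r(\omega) &:= \sum_\sigma\alpha^\mathrm{F}_{r-\sigma}\,\pi_\sigma(\omega).
\end{align*}
For fixed $y$, the arrays $\Phi$ obtained from all $x$ form a compact convex set.

It suffices to find $y$ for which this set is disjoint from $V$.
Indeed, separation then gives $\delta\in V^\perp$ with $\langle\delta,\Phi\rangle>0$ on the whole set.
After multiplying $\delta$ by a large constant, we have $\langle\bar{u}+\delta,\Phi\rangle\geq1$ for all $x$.
This also covers history-dependent strategies of the alliance.
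Since the outsiders draw afresh in each round, the law of the role profile in a round with state $\sigma$ is always of the form $y_\sigma\otimes x_\sigma$.

We choose $y$ so that an outsider always plays $C$ in role $0$ and always plays $D$ in role $1$.
The other actions are specified below.
Assume, for a contradiction, that $\Phi\in V$ for some $x$.

We first show that $\Phi=0$.
Since $\sum_r\Phi_r(\omega)=0$, a nonzero $\Phi$ has an entry $\Phi_r(\omega)>0$.
Because $\Phi\in V$, both $\Phi_0(\tau^{-r}\omega)$ and $\Phi_1(\tau^{1-r}\omega)$ are positive.
An entry can be positive only if its profile occurs with an outsider in the corresponding role.
The first inequality therefore gives $\omega_r=C$, and the second gives $\omega_r=D$, which is impossible.
The equation $\Phi=0$ reads
\begin{align}
 \sum_{\sigma:\ r\in O+\sigma}\pi_\sigma(\omega) &= \frac{d}{N}\sum_\sigma\pi_\sigma(\omega) \quad (\forall r,\omega).
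 \label{eq:balance}
\end{align}
Put $\chi(\zeta):=\sum_{j\in O}\zeta^j$ for $N$-th roots of unity $\zeta$.
We distinguish two cases.

\begin{enumerate}
 \item \emph{$\chi(\zeta)=0$ for some nonreal $\zeta$.}\\
 Put $Q_\sigma:=(O+\sigma)\setminus\{0,1\}$.
 In state $\sigma$, let the roles in $Q_\sigma$ all play $C$ or all play $D$, according to a fair coin.
 Call $\omega$ \emph{possible} if $\pi_\sigma(\omega)>0$ for some $\sigma$.

 If $\omega$ is possible and $r\notin\{0,1\}$, Eq. (\ref{eq:balance}) provides a state $\sigma$ with $r\in Q_\sigma$ and $\pi_\sigma(\omega)>0$.
 Then $\omega$ is constant on $Q_\sigma$, and reversing its actions on $Q_\sigma$ gives another possible profile.
 By repeatedly reversing sets on which $C$ is played, we reach a possible profile with $D$ in all roles outside $\{0,1\}$.
 From there, by repeatedly reversing sets on which $D$ is played, we reach one with $C$ in all these roles.

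 The sets $Q_\sigma$ used in the second stage partition $\mathbb{Z}_N\setminus\{0,1\}$.
 If $J$ is the set of the corresponding states, then
 \begin{align*}
  \sum_{\sigma\in J}\bm{1}_{O+\sigma} &= \bm{1}_{\mathbb{Z}_N}+n_0\bm{1}_{\{0\}}+n_1\bm{1}_{\{1\}}
 \end{align*}
 for some integers $n_0$ and $n_1$.
 Multiplying the $r$-th entry by $\zeta^r$ and summing over $r$ gives $0=n_0+n_1\zeta$.
 Since $\zeta$ is not real, $n_0=n_1=0$.
 Hence $O$ tiles $\mathbb{Z}_N$, a contradiction.

 \item \emph{$\chi(\zeta)\neq0$ for every nonreal $\zeta$.}\\
 Multiplying Eq. (\ref{eq:balance}) by $\zeta^r$ and summing over $r$ gives $\chi(\zeta)\sum_\sigma\pi_\sigma(\omega)\zeta^\sigma=0$ for $\zeta\neq1$.
 The Fourier transform of $\sigma\mapsto\pi_\sigma(\omega)$ is thus supported on $\pm1$, and $\pi_{\sigma+2}=\pi_\sigma$ for all $\sigma$.

 The set $O$ contains distinct elements $i$ and $j$ with $i-j\in2\mathbb{Z}_N$.
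 Otherwise $N$ would be even and $O$ would consist of one even and one odd element, so that its even translates would tile.
 Role $2$ belongs to an outsider in both of the states $2-i$ and $2-j$.
 We choose $y$ so that this role plays $C$ in the first state and $D$ in the second, and fix the remaining actions arbitrarily.
 Then $\pi_{2-i}\neq\pi_{2-j}$, contradicting the period two.
\end{enumerate}
\end{proof}

For $N=2$, a single player tiles.
The periodic prisoner's dilemma game therefore has a fair two-mode ZD strategy for all payoffs, including those excluded in Refs. \cite{NakUed2026,Ued2026}.
The failures found there are due to the restrictions on strategies.

For $N\geq3$, in contrast, there are failures which persist for all strategies.
A tile has a size dividing $N$.
Hence no single player has the guarantee, and for prime $N$ no alliance of fewer than $N-1$ players has it.
Two outsiders at distance $l$ tile exactly when $N/\gcd(N,l)$ is even, since translation by $l$ splits $\mathbb{Z}_N$ into cycles of this length.
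For general $O$, the question is the classical factorization problem for cyclic groups \cite{CovMey1999}.

These failures are caused by the modulation.
In the public goods game with $\delta=0$, we have $B\leq0$ when all allies defect and $B\geq0$ when all allies cooperate.
Lemma \ref{lem:modes} with $h^{\pm1}=0$ then gives a fair strategy to every alliance, in agreement with Ref. \cite{HWTN2014}.

\subsection{On allies who randomize independently}
\label{subsec:independent}
Finally, we remove the shared private randomness, as in the team games of Ref. \cite{vSK1997}.
An alliance is \emph{independent} if its members choose their actions independently, conditionally on what the outsiders have observed.
Public random signals are allowed.
\begin{theorem}
\label{thm:independent}
Let $E$ be any environment.
\begin{enumerate}
 \item[(i)] If $d=1$, Theorems \ref{thm:formula} and \ref{thm:tiling} hold for independent alliances, with the mode as a public signal.
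 \item[(ii)] If $d\geq2$ and $\varepsilon>0$, there is a game over $E$, with all labels fixed by $G$, in which the outsiders can reply to every strategy of an independent alliance so that $\mathbb{E}[B^{(t)}]\geq1-\varepsilon$ in every round, for $\alpha=\alpha^\mathrm{F}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Restrict the minimum in Eq. (\ref{eq:Shapley}) to product lotteries.
The operators remain $1$-Lipschitz, and the uniform lottery remains available.
The proof of Lemma \ref{lem:modes} conditions on the mode, so the mode may be public.
The lower bounds are unaffected, and only Lemma \ref{lem:packing} needs a new argument.

Write $O=\{i\}$, and fix the actions of the players not covered by $P$.
Consider the one-shot game in which player $gi$ has the payoff $F_g$ of Eq. (\ref{eq:Fg}), for $g\in P$, and take a Nash equilibrium \cite{Nas1951}.
Player $gi$ is replying optimally to a product lottery of the others.
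Hence $\mathbb{E}[F_g]\geq\Psi h(g^{-1}\sigma)$, and the proof ends as before.

(ii) Choose $\eta>0$ with $(k+k^2)\eta\leq\varepsilon/2$.
Erd\H{o}s proved that, for every $n$, there is a finite tournament in which any set of at most $n$ vertices is beaten by a common vertex \cite{Erd1963}.
Take the vertices of such a tournament as labels, with $n\geq k/\eta$.
Call a label shared if at least two players choose it.
A player receives $1$ if her label is shared and beats all other shared labels, and receives $0$ otherwise.

Given the public history, call a label heavy if some ally chooses it with probability at least $\eta$.
There are at most $k/\eta$ heavy labels.
The outsiders all choose a label which beats every heavy label, and which is consequently not heavy.
Some ally chooses this label with probability at most $k\eta$.
By independence, some two allies share a label which is not heavy with probability at most $k^2\eta$.
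If neither event occurs, then $B=1$.
Since $B\geq-1$ always holds, we obtain $\mathbb{E}[B^{(t)}]\geq1-\varepsilon$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}
We determined how much control over payoffs follows from symmetry alone in finite stochastic games.
For each linear relation with coefficients summing to zero, the worst-case error is the finite expression (\ref{eq:kappa}).
It depends on the transition law only through the traps.
Whenever the relation can be enforced in all games over an environment, a ZD strategy with one internal bit does so with bounded expected cumulative error.
Table \ref{tbl:summary} collects the consequences for fairness.
\begin{table}[tb]
\centering
\caption{Conditions under which a fair strategy exists in every game of a class.}
\begin{tabular}{|p{0.53\textwidth}|p{0.38\textwidth}|}
 \hline
 All games over an environment & A tiling over every trap \\ \hline
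 Full symmetry, with $\Sigma$ the only trap & $d$ divides $N$ \\ \hline
 Periodic $N$-player games with two actions and a given average game & $O$ tiles $\mathbb{Z}_N$ \\ \hline
 All games over an environment, for an independent alliance & $d=1$, and a tiling over every trap \\ \hline
\end{tabular}
\label{tbl:summary}
\end{table}

The results also extend approximately to discounting.
For a discount factor $\rho$, summation by parts in Eq. (\ref{eq:main}) bounds the absolute value of the normalized expected discounted sum of $B$ by $\kappa(\alpha)+\Gamma(1-\rho)$.
The same strategy achieves this for all $\rho$.

Our conditions concern all games in a class.
When they fail, a particular game may still have a fair strategy, as the unmodulated public goods game shows.
We have not characterized the individual games which have memory-one ZD strategies in the original sense, and Ref. \cite{NakUed2026} shows that the internal bit and the lotteries cannot both be dropped.

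Two questions remain open in our setting.
First, two labels are enough to detect the absence of a tiling, but our games attaining or approaching the gap (\ref{eq:gap}) use more labels.
We do not know the exact gap for a general group and a fixed number of actions.
Second, the modulation in Theorem \ref{thm:periodic} may be large.
The smallest modulation which destroys fairness in a given social dilemma would measure how much inequality between roles an alliance can withstand.

\end{document}
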